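# The Effective Horizon Can Replace the Horizon in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Laidlaw et al. (2024) proved that random exploration and regression solve stochastic MDPs with a low effective horizon $\bar H$. Their algorithm, SQIRL, uses a number of episodes that is exponential in $\bar H$ and quadratic in the true horizon $T$. We determine how much of this dependence on $T$ is necessary. We first show that every $k$-QVI-solvable MDP with gap $\Delta$ has an optimal policy that overrides the random policy only $O(k/\Delta)$ times in expectation. We then give an algorithm, LORE, that learns one override at a time instead of one timestep at a time. With the same regression oracle as SQIRL, it replaces a factor of $T$ by $\min\{T,k^2/\Delta\}$. If one class of dimension $d$ represents the Q-functions across all timesteps, a tournament estimator removes the other factor of $T$. With $A$ actions, $\widetilde O(A^{3\bar H/2}d/\epsilon)$ episodes then give an $\epsilon$-optimal policy, and for finite classes the bound does not depend on $T$ at all. Lower bounds for all algorithms show that our bounds for general function classes are minimax optimal up to logarithms and powers of $k$.

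## 1 Introduction

Random exploration is exponentially slow in the worst case, yet it is common in successful reinforcement learning (RL). The effective horizon offers one explanation (Laidlaw et al., 2023, 2024). In many benchmarks, a near-optimal policy results from applying $k-1$ steps of value iteration to the random policy's Q-function and choosing the best action. Suppose this procedure is exactly optimal, and the best actions lead the others by a gap $\Delta$. The main theorem of Laidlaw et al. (2024) states that SQIRL then finds an $\epsilon$-optimal policy in

$$\widetilde O\big(k\,T^2\,\alpha^{2k-2}A^kD/(\Delta^2\epsilon)\big)$$

episodes, where $\alpha$ and $D$ describe its regression oracle.

The horizon enters this bound twice. SQIRL collects a separate dataset for each timestep, and it allows each timestep an error probability of only $\epsilon/T$. We ask whether either cost is necessary.

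The first cost can be capped. An optimal agent can draw a random action at every step and replace it only occasionally, because each replacement raises a bounded potential by $\Omega(\Delta/k)$ on average. The stretches between replacements are random rollouts, so one dataset can serve a whole stretch. Our algorithm, LORE (lazy overrides of random exploration), uses this fact without simulator resets or online regression.

The second cost disappears when one function class is shared across timesteps, as with a network that takes time as an input. Comparing two candidate Q-functions at their first large disagreement in an episode controls the probability of an error anywhere in that episode.

We also prove that the remaining dependence on $T$ cannot be avoided. In particular, with an unrelated Q-function at each timestep, SQIRL's $T^2$ is the correct rate until $T$ reaches about $1/\Delta$. Beyond that point the correct rate is linear.

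The results have two limitations. LORE's output may use the history of the current episode, whereas SQIRL's is Markov. Also, the result for a regression oracle is oracle-efficient, but the tournament estimator searches the class exhaustively.

## 2 Setup and Related Work

An episodic MDP has horizon $T$, a standard Borel state space $\mathcal S$, an ordered set $\mathcal A$ of $A\ge2$ actions, transitions $p_t$, and rewards $R_t(s,a)$. Every reward-to-go $\sum_{t'\ge t}R_{t'}$ lies in $[0,1]$. Policies may be randomized and history-dependent. A policy is $\epsilon$-optimal if its expected return $J(\pi)$ is at least $J^*-\epsilon$, where $J^*$ is the optimal return. We count episodes; multiplying by $T$ gives timesteps.

Let $V^0$ be the value function of the uniformly random policy. For $j\ge1$, define

$$Q^j_t(s,a)=R_t(s,a)+E[V^{j-1}_{t+1}(s')\mid s,a],\qquad V^j_t(s)=\max_aQ^j_t(s,a),$$

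with all values zero at time $T+1$. Thus $V^j$ is the best value obtainable by choosing $j$ actions and then acting randomly. Both $V^j$ and $Q^j$ are nondecreasing in $j$.

Call the actions in $\mathcal G_t(s)=\arg\max_aQ^k_t(s,a)$ *greedy*. The MDP is *$k$-QVI-solvable* if every deterministic Markov policy that takes only greedy actions is optimal. The same then holds for randomized, history-dependent policies. Indeed, by backward induction, the worst greedy policy can be taken deterministic and Markov.

The *$k$-gap* $\Delta$ is the infimum of $V^k_t(s)-Q^k_t(s,a)$ over all $t$, $s$ and nongreedy $a$. We assume $\Delta\in(0,1]$ and that $k$ and $\Delta$ are known; a lower bound on the gap also works. Put

$$\bar H_k=k+\log_A(1/\Delta^2),\qquad \Gamma=\min\{T,\;k^2/\Delta\}.$$

The *stochastic effective horizon* $\bar H$ is the smallest $\bar H_k$ over those $k$ for which the MDP is $k$-QVI-solvable. The notation $\widetilde O$ hides polylogarithmic factors in the parameters, but no powers of $k$. We make the usual measurability assumptions on function classes.

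### 2.1 Related work

The closest work is Laidlaw et al. (2024), which extends the deterministic theory of Laidlaw et al. (2023). We use their definitions and oracle assumption, and Appendix B.3 adapts their error recursion. We know of no later improvement of their bound and no earlier matching lower bound.

Bounds with little or no dependence on the horizon are known for tabular MDPs (Wang et al., 2020; Li et al., 2021) and for imitation learning (Foster et al., 2024). Those results need a small state space or an expert. Learning from rollouts begun partway through an episode goes back at least to the reductions surveyed by Ross and Bagnell (2014).

Several of our tools have precedents. Charging a price for departing from a default policy, and the resulting threshold rule, come from lazy-MDPs (Jacq et al., 2022). Our addition is that $k$-QVI-solvability permits a price of order $\Delta/k$ with no loss of return, and that this reduces sample complexity. Acting randomly after leaving a known region follows Kearns and Singh (2002). Freezing decisions appears in SQIRL and, for linear values and deterministic dynamics, in Ke et al. (2026). Our refitting schedule is that of Bentley and Saxe (1980).

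The tournament combines minimum-distance estimation (Yatracos, 1985) with the reuse of random trajectories (Kearns et al., 1999). Xie and Jiang (2021) use a different tournament for offline RL. Our lower bound uses tree-shaped locks, as in Krishnamurthy et al. (2016), and the change-of-measure argument of Auer et al. (2002).

## 3 Overrides and LORE

Any policy can be viewed as editing a stream of random actions. We count the edits.

**Definition 3.1 (Override).** At each time $t$, the agent draws a fresh uniform action $u_t$ and then plays an action $a_t$. An *override* occurs when $a_t\ne u_t$.

**Lemma 3.2.** *A $k$-QVI-solvable MDP with $k$-gap $\Delta$ has an optimal policy that makes at most $4k/\Delta$ overrides in expectation.*

Proofs are in Appendix B. The lemma shows that when $T\gg k/\Delta$, a random action is greedy at most steps along some optimal policy's trajectories. The difficulty is that the learner does not know where the exceptions are.

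### 3.1 LORE

**Suggesting and checking actions.** For $j\in[k]$, set

$$\theta_j=\frac{\Delta}{16(k-j+1)^2},\qquad \beta=\frac{\Delta}{2k},\qquad c_j=\sum_{i=1}^j(2\theta_i+\beta),\qquad c_0=0.$$

Here $c_j$ is a price for $j$ deliberate actions. Direct summation gives

$$c_k<\Delta,\qquad \sum_{j=1}^k A^j/\theta_j^2=O(A^{\bar H_k}).\tag{1}$$

An *estimate* is a collection $\hat Q=(\hat Q^j_t)_{j\le k,\,t\le T}$. It is *accurate at $(t,s)$* if $|\hat Q^j_t(s,a)-Q^j_t(s,a)|\le\theta_j$ for all $j$ and $a$. At $(t,s)$, an estimate defines two rules.

- $\mathrm{Suggest}(\hat Q,u)$ computes $\underline Q(a)=\max_{j\in[k]}\{\hat Q^j_t(s,a)-\theta_j-c_{j-1}\}$. It returns $u$ if $\underline Q(u)\ge\max_a\underline Q(a)-\beta$. Otherwise it returns the first maximizer of $\underline Q$.
- $\mathrm{Check}(\hat Q,a)$ forms the set of actions within $\Delta/2$ of maximizing $\hat Q^k_t(s,\cdot)$. It returns $a$ if $a$ is in this set, and the first element of the set otherwise.

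If $\hat Q$ is accurate at $(t,s)$, the set used by Check equals $\mathcal G_t(s)$, since $2\theta_k=\Delta/8$.

**Fitting from random rollouts.** A *switching policy* comes with a random time $\tau\in[T+1]$ from which all its actions are fresh uniform draws. Whether $\tau\le t$ must be determined before the draw at time $t$. We record $\tau$ with each episode.

**Definition 3.3 (Cost).** A fitting routine has *cost $K\ge1$ at level $\delta$* if the following holds for every switching policy and every $N\ge1$. Given $N$ independent episodes, with probability at least $1-\delta$ it returns an estimate $\hat Q$ such that, on a new episode,

$$P\big(\hat Q\text{ is inaccurate at }(t,s_t)\text{ for some }\tau\le t\le T\big)\le K\ln(eN)/N.$$

**Deciding when to explore.** LORE builds policies $\pi^1,\pi^2,\dots$ in rounds. Round $o$ *agrees* with a history if $\pi^o$, given the same states and draws, would have chosen every action played so far. The earliest agreeing round is the *owner* of the history.

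Policy $\pi^n$ becomes random at the first time $\tau^n$ when no earlier round agrees with its history. If this never happens, $\tau^n=T+1$. Consequently, the owner of a history is already acting randomly there, and its episodes are suitable data for the next decision.

**Correcting old errors.** Permanent decisions would let errors accumulate across rounds. Refitting everything could instead change how ties are broken and invalidate earlier data. LORE therefore freezes the suggestions and refits the checks. It refits on *dyadic blocks* of rounds, which are sets $\{i2^l+1,\dots,(i+1)2^l\}$ with $i,l\ge0$.

> **Algorithm 1: LORE$(n^*,m,\mathrm{Fit})$**, with $n^*=2^\ell$.
>
> 1. For $n=1,\dots,n^*$, and for each dyadic block $I$ ending at $n$:
>    - Collect $m|I|$ new episodes. In each, draw $o$ uniformly from $I$, run $\pi^o$, and record $\tau^o$.
>    - Let $\hat Q^{(I)}$ be the output of Fit on these episodes.
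> 2. Return $\pi^{n^*+1}$.
>
> **Policy $\pi^n$ at time $t$.** Draw $u_t$. If no round before $n$ agrees with the history, play $u_t$. Otherwise, let $o$ be the owner and let $I(o,n)$ be the largest dyadic block with $o\in I(o,n)\subseteq[n-1]$. Play
> $$\mathrm{Check}\big(\hat Q^{(I(o,n))},\ \mathrm{Suggest}(\hat Q^{(\{o\})},u_t)\big).$$

To run $\pi^n$, it suffices to maintain the set of agreeing rounds. This takes $O(n)$ evaluations of the two rules per timestep.

**Proposition 3.4.** *Let the MDP be $k$-QVI-solvable and let $\epsilon,\delta\in(0,1]$. There is a power of two $n^*\le\min\{4T,\,112k^2\ln(8/\epsilon)/\Delta\}$ with the following property. If Fit has cost $K$ at some level at most $\delta/(2n^*)$, then for a suitable $m$, LORE returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using*

$$\widetilde O\big(\Gamma K\ln(eK)/\epsilon\big)$$

*episodes. The hidden factor depends only on $k$, $\Delta$ and $\epsilon$.*

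**Regression assumptions.** Our first fitting routine uses the oracle conditions of Laidlaw et al. (2024). We absorb their constants into $F$ and $G$, and index the backups by $j=2,\dots,k$.

**Assumption 3.5.** The oracle returns members of a class $\mathcal H$ of functions $\mathcal S\times\mathcal A\to[0,1]$. Fix $\alpha\ge1$. Given $M\ge2$ i.i.d. samples from a distribution $\mathcal D$, each statement below holds with probability at least $1-\delta$. Norms are in $L_2(\mathcal D)$.

1. If the targets lie in $[0,1]$ and have conditional mean $Q^1_t(s,a)$, the output satisfies $\|\hat Q-Q^1_t\|^2\le F(\delta)\ln M/M$.
2. Let $2\le j\le k$, $t<T$ and $s'\sim p_t(\cdot\mid s,a)$. Simultaneously for all $\hat V=\max_af(\cdot,a)$ with $f\in\mathcal H$, the output on targets $R_t(s,a)+\hat V(s')$ satisfies
$$\|\hat Q-Q^j_t\|\le\alpha\|\hat V-V^{j-1}_{t+1}\|+\sqrt{G(\alpha,\delta)\ln M/M}.$$

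**Theorem 3.6 (Regression oracle).** *Let the MDP be $k$-QVI-solvable and let Assumption 3.5 hold. Put $\delta_0=\delta/(16kT^2)$ and $D=F(\delta_0)+G(\alpha,\delta_0)+\ln(e/\delta_0)$. With probability at least $1-\delta$, LORE returns an $\epsilon$-optimal policy using $\widetilde O(kT\Gamma)$ oracle calls and*

$$\widetilde O\big(k\,T\,\Gamma\,\alpha^{2k-2}A^{\bar H_k}D/\epsilon\big)$$

*episodes.*

This is SQIRL's bound with one factor of $T$ replaced by $\Gamma$.

**Sharing a class across timesteps.** A class of $[0,1]$-valued functions is *VC-type*, with dimension $d\ge1$ and constant $B\ge2$, if its $L_2(P)$ covering number at scale $\gamma$ is at most $(B/\gamma)^d$ for all $P$ and all $\gamma\in(0,1]$. Examples are classes of pseudo-dimension $O(d)$ and classes of at most $2^d$ functions.

A *per-step class* consists of functions on $\mathcal S\times\mathcal A$ and contains every $Q^j_t$ with $j\le k$. A *shared class* consists of functions on $[T]\times\mathcal S\times\mathcal A$ and contains $Q^1,\dots,Q^k$. Neither needs to be closed under Bellman backups.

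**Theorem 3.7 (Horizon-free bound).** *Let the MDP be $k$-QVI-solvable and let $\mathcal F$ be a VC-type shared class of dimension $d$. With probability at least $1-\delta$, LORE returns an $\epsilon$-optimal policy using*

$$\widetilde O\big(k^2\,\Gamma\,A^{\bar H_k}d/\epsilon\big)$$

*episodes. If $|\mathcal F|\le2^d$, the hidden factor does not depend on $T$. For a VC-type per-step class, the bound holds with $Td$ in place of $d$.*

Since $k^2\Gamma A^{\bar H_k}\le k^4A^{-k/2}A^{3\bar H_k/2}$, the best choice of $k$ gives $\widetilde O(A^{3\bar H/2}d/\epsilon)$ episodes for a shared class. Table 1 compares the bounds.

| Setting | SQIRL | LORE | Lower bound |
|---|---|---|---|
| Regression oracle | $kT^2\alpha^{2k-2}D$ | $kT\Gamma\alpha^{2k-2}D$ | — |
| Per-step class | $k5^kT^2d$ | $k^2T\Gamma d$ | $T\Gamma d/k^3$ |
| Shared class | $k5^kT^2d$ | $k^2\Gamma d$ | $\Gamma d/k^2$ |

*Table 1: Episodes in units of $A^{\bar H_k}/\epsilon$, omitting logarithms. In the last row, SQIRL is applied to the time slices of the shared class. The lower bounds hold in the range of Theorem 4.1.*

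The output needs history only to break ties. Suppose that at each state all greedy actions have the same reward and transition law, as when the greedy action is unique. Then both theorems also hold with a deterministic Markov output (Appendix B.2).

## 4 Lower Bounds

The next theorem applies to every episodic algorithm, including those with strategic exploration, unlimited computation and history-dependent output.

**Theorem 4.1.** *Let $A\ge2$, $k\ge1$, $0<\Delta\le2^{-8}$ and $0<\epsilon\le2^{-9}$. Put $h=\lceil\bar H_k\rceil$, let $T\ge2h$, and define*

$$r=\lfloor\min\{T/2,\ k/(32\Delta)\}\rfloor,\qquad \iota=\log_2(rA^h/\epsilon).$$

*In each case below there are a family of $k$-QVI-solvable MDPs with $k$-gap $\Delta$ and one class of at most $2^d$ functions that serves the whole family. Any algorithm that is $\epsilon$-optimal with probability at least $1/2$ on every member needs the stated number of episodes.*

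1. *For a per-step class with $d\ge2h\iota+2\log_2(kT)$, it needs $\Omega\big(T\,r\,A^{\bar H_k}d/(h\iota\epsilon)\big)$.*
2. *For a shared class with $d\ge2r\iota$, it needs $\Omega\big(r\,A^{\bar H_k}d/(\iota\epsilon)\big)$.*

In the construction, each episode passes $r$ doors and can try only one. A few doors hide a large reward behind a lock, and recognizing such a door takes about $A^k/\Delta^2$ attempts.

Take $A=2$, $k=1$ and $T\ge1/\Delta$ in the second case. The bound becomes $\widetilde\Omega(d/(\Delta^3\epsilon))$. Hence no horizon-free bound of the form $\widetilde O(A^{c\bar H}d/\epsilon)$ holds with $c<3/2$.

## 5 Conclusion

A low effective horizon limits how often an agent must depart from random behavior. Using this, we have identified the minimax episode complexity of $k$-QVI-solvable MDPs with general function classes, up to logarithms and powers of $k$, in the range of Theorem 4.1. It remains open whether a regression oracle can attain Theorem 3.7, and whether a Markov output is possible under arbitrary ties. We have not evaluated LORE empirically.

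# Appendix

## A Fitting routines

### A.1 Fitted Q-iteration

This routine is used in Theorem 3.6. Process $t=T,\dots,1$, using at time $t$ only the episodes with $\tau\le t$. Fit $\hat Q^1_t$ to the observed reward-to-go. For $j\ge2$ and $t<T$, fit $\hat Q^j_t$ to the targets $R_t+\max_a\hat Q^{j-1}_{t+1}(s_{t+1},a)$. Set $\hat Q^j_T=\hat Q^1_T$. If fewer than two episodes are available, use a fixed member of $\mathcal H$.

### A.2 A tournament at the first disagreement

This routine is used in Theorem 3.7. Definition 3.3 is vacuous for $N=1$, so let $N\ge2$. Take two disjoint samples of $N'=\lfloor N/2\rfloor$ episodes.

**Candidates.** If $|\mathcal F|\le2^d$, let $\mathcal F_0=\mathcal F$. Otherwise, put $\gamma=\theta_1/(128k)$ and consider all points $(t,s_t,a)$ with $s_t$ in the first sample. Let $\mathcal F_0$ be a maximal subset of $\mathcal F$ whose pairwise sup-distances on these points exceed $\gamma$.

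**Probes and plans.** Fix $j\in[k]$ and put $\theta=\theta_j/2$. A *probe* is a pair $p=(g,g')\in\mathcal F_0^2$. It *fires* at the first time $\sigma\in[\tau,T]$ when $g_\sigma(s_\sigma,a)-g'_\sigma(s_\sigma,a)>\theta$ for some $a$. Let $a_p$ be the first such action, and let $\chi_p$ indicate that the probe fires.

A *plan* is a tuple $\rho=(f^1,\dots,f^{j-1})\in\mathcal F_0^{j-1}$. It prescribes $a_p$ at time $\sigma$. At each time $\sigma+i\le T$ with $1\le i<j$, it prescribes the first maximizer of $f^{j-i}_{\sigma+i}(s_{\sigma+i},\cdot)$.

Let $w$ be the product, over these at most $j$ times, of $A\cdot\mathbf 1\{\text{the prescribed action was played}\}$. For $f\in\mathcal F_0$, define

$$Y_{p,\rho}=\chi_p\,w\sum_{t\ge\sigma}R_t,\qquad U_{p,f}=\chi_p\,f_\sigma(s_\sigma,a_p).$$

Both are zero if the probe does not fire.

**Selection.** Let $\hat E$ average over the second sample. The routine returns as $\hat Q^j$ a minimizer over $f\in\mathcal F_0$ of

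$$\mathrm{score}(f)=\max_p\Big\{\big|\max_\rho\hat EY_{p,\rho}-\hat EU_{p,f}\big|-\tfrac\theta4\hat E\chi_p\Big\}.\tag{2}$$

## B Proofs

### B.1 Proof of Lemma 3.2

Put $\lambda=\Delta/(4k)$, so that $\lambda\le\beta-2\theta_1$. Define the potential

$$W_t(s)=\max_{0\le j\le k}\{V^j_t(s)-c_j\}.$$

Then $W_{T+1}=0$ and $\max\{V^0,V^k-c_k\}\le W\le V^k$.

**Lemma B.1.** *Let $\hat Q$ be accurate at $(t,s)$, let $u$ be uniform, and let $a=\mathrm{Suggest}(\hat Q,u)$. Then $a$ is greedy, and*

$$E\big[R_t(s,a)+W_{t+1}(s')-\lambda\mathbf 1\{a\ne u\}\big]\ge W_t(s).$$

*Proof.* Write $\tilde Q(b)=R_t(s,b)+E[W_{t+1}(s')\mid s,b]$, and drop $t$ and $s$ from the notation. For each $j\in[k]$ we have $\tilde Q\ge Q^j-c_{j-1}$ and $Q^k\ge Q^j$. Accuracy therefore gives

$$\underline Q\le\min\{\tilde Q,Q^k\},\qquad \max_b\underline Q(b)\ge V^j-2\theta_j-c_{j-1}=V^j-c_j+\beta.$$

In both branches of Suggest,

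$$\underline Q(a)-\beta\mathbf 1\{a\ne u\}\ge\max_b\underline Q(b)-\beta\ge V^j-c_j\qquad(j\in[k]).$$

Taking $j=k$ gives $Q^k(a)>V^k-\Delta$, so $a$ is greedy. The same display gives $\tilde Q(a)-\lambda\mathbf 1\{a\ne u\}\ge V^j-c_j$ for every $j\ge1$.

It remains to treat $j=0$. If $a=u$, then $\tilde Q(a)\ge Q^1(u)$. If $a\ne u$, then

$$\tilde Q(a)\ge\underline Q(a)>\underline Q(u)+\beta\ge Q^1(u)-2\theta_1+\beta\ge Q^1(u)+\lambda.$$

Averaging over $u$ gives $E[\tilde Q(a)-\lambda\mathbf 1\{a\ne u\}]\ge V^0$. ∎

To prove Lemma 3.2, play Suggest with the exact Q-functions. This policy is greedy, hence optimal. Summing Lemma B.1 over time shows that $\lambda$ times the expected number of overrides is at most $J^*-EW_1(s_1)\le1$. ∎

### B.2 Proof of Proposition 3.4

**Parameters.** Let $n_0=56k\ln(8/\epsilon)/\Delta$.

- If $2T\le kn_0$, let $n^*$ be the least power of two that is at least $2T$, and put $\kappa=0$.
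- Otherwise, let $n^*$ be the least power of two that is at least $n_0$, and put $\kappa=k$.

In both cases $n^*\max\{1,\kappa\}\le2\min\{2T,kn_0\}$. Let $m$ be the least positive integer such that

$$\eta:=\frac{K\ln(emn^*)}{m}\le\frac{\epsilon}{2+4\ell+80\kappa}.$$

LORE uses $(\ell+1)mn^*$ episodes, which is within the claimed bound.

**Coupling.** Each call to Fit receives fresh i.i.d. episodes from a switching policy determined by earlier data. There are fewer than $2n^*$ calls, so all of them succeed with probability at least $1-\delta$. Fix training data for which they do.

All remaining probabilities refer to one new random seed. It contains $u_1,\dots,u_T$ and independent uniform variables that generate the initial state and the transitions. Run every policy on this seed, and write $s^o_t$ for the states of $\pi^o$. Two policies that have played the same actions have the same history. In particular,

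$$\text{if $o$ owns a history ending in $s_t$, then }s_t=s^o_t\text{ and }\tau^o\le t.\tag{3}$$

Let $\mathcal E(o,I)$ be the event that $\hat Q^{(I)}$ is inaccurate at $(t,s^o_t)$ for some $t\ge\tau^o$. Applying Definition 3.3 to the uniform mixture over $I$ gives

$$\sum_{o\in I}P(\mathcal E(o,I))\le\eta.\tag{4}$$

Call round $n$ *spoiled* if $\mathcal E(o,I(o,n))$ occurs for some $o<n$. The maximal dyadic blocks in $[n-1]$ partition it. There are at most $\ell$ of them when $n\le n^*$, and exactly one when $n=n^*+1$. By (4), these rounds are spoiled with probability at most $\ell\eta$ and $\eta$, respectively.

**An ideal policy.** Define $\pi^\circ$ like $\pi^{n^*+1}$, but let Check use the true set $\mathcal G_t(s)$. At a history with no owner in $[n^*]$, let it play the first greedy action. This policy is always greedy, so it is optimal.

Let $O\subseteq[n^*]$ be the set of owners along its trajectory. Let $\mathcal U$ be the event that its history at some time $t\le T$ has no owner in $[n^*]$.

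**Lemma B.2.** *On $\mathcal U$, every unspoiled round $n\le n^*$ belongs to $O$. Outside $\mathcal U$, if round $n^*+1$ is unspoiled, then $\pi^{n^*+1}$ and $\pi^\circ$ have the same trajectory.*

*Proof.* Let $n$ be unspoiled. We first show by induction that $\pi^n$ and $\pi^\circ$ play the same action at every $t<\tau^n$. Their common history has an owner $o<n$, so they compute the same suggestion. By (3), $\hat Q^{(I(o,n))}$ is accurate at the current state. Hence their checks also coincide.

If $\tau^n\le T$, no round before $n$ agrees with the ideal history at time $\tau^n$. For $n\le n^*$, this makes $n$ its owner. For $n=n^*+1$, it implies $\mathcal U$.

If $\tau^n=T+1$, the two trajectories coincide. For $n\le n^*$, round $n$ then agrees with every ideal history, which excludes $\mathcal U$. Both claims follow. ∎

**Lemma B.3.** $P(|O|>n^*/2)\le40\kappa\eta+\epsilon/4$.

*Proof.* If $\kappa=0$, then $|O|\le T\le n^*/2$. So assume $\kappa=k$, and consider the ideal trajectory. By (3), the current owner plays $u_t$. Ownership therefore ends exactly at an override, and it never returns to the same round.

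Call a time $t\le T$ *tainted* in either of two cases:

- it has no owner;
- its owner is $o$, and $\hat Q^{(\{o\})}$ is inaccurate at $(t',s_{t'})$ for some time $t'\le t$ owned by $o$.

All other times, including $T+1$, are *clean*. Whether $t$ is tainted is determined before $u_t$ is drawn.

Let $\Phi$ count the owners that have a tainted time. By (3) and (4), $E\Phi\le n^*\eta$. Let $C_t$ count the maximal runs of tainted times that have begun by time $t$, so that $C_{T+1}\le\Phi+1$. Let $Z_t$ count the overrides at clean times before $t$. Each owner sees at most one override, so

$$|O|\le1+Z_{T+1}+\Phi.\tag{5}$$

Define

$$X_t=2-\sum_{t'<t}R_{t'}-W_t(s_t),\qquad X'_t=2-\sum_{t'<t}R_{t'}-V^k_t(s_t)+c_k.$$

Past reward plus $V^j_t(s_t)$ is a conditional expected total return, so it lies in $[0,1]$. The bounds on $W$ then give

$$1\le X_t\le2,\qquad X_t\le X'_t\le(1+\Delta)X_t.$$

Put $\xi_t=(1+\lambda/2)^{Z_t}(1+\Delta)^{-C_t}$. Let $\Psi_t=\xi_tX_t$ at clean times and $\Psi_t=\xi_tX'_t$ at tainted times. We claim that $\Psi_t$ is a supermartingale. Write $E_t$ for expectation given the history through $s_t$.

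Suppose $t$ is clean. By Lemma B.1 the suggestion is greedy, so $\pi^\circ$ plays it. If $t+1$ is tainted, the increase in $C$ compensates for replacing $X$ by $X'$. Using $X_{t+1}\le2$ and then Lemma B.1,

$$E_t\Psi_{t+1}\le\xi_tE_t\big[(1+\tfrac\lambda2\mathbf 1\{a_t\ne u_t\})X_{t+1}\big]\le\xi_tE_t\big[X_{t+1}+\lambda\mathbf 1\{a_t\ne u_t\}\big]\le\Psi_t.$$

Suppose $t$ is tainted. The action is still greedy and $V^k\ge V^{k-1}$, so $E_t[R_t+V^k_{t+1}(s_{t+1})]\ge V^k_t(s_t)$. Hence $E_t\Psi_{t+1}\le\xi_tE_tX'_{t+1}\le\Psi_t$. This proves the claim.

Since $\Psi_1\le2$ and $X_{T+1}\ge1$, Markov's inequality gives $\xi_{T+1}\le8/\epsilon$ with probability at least $1-\epsilon/4$. We have $\ln(1+\lambda/2)\ge\Delta/(9k)$ and $\ln(1+\Delta)\le\Delta$. On this event, therefore,

$$Z_{T+1}\le9k(\Phi+1)+9k\ln(8/\epsilon)/\Delta.$$

With (5) and $\ln(8/\epsilon)>2$, this yields $|O|\le10k\Phi+n_0/4$. So on this event, $|O|>n^*/2$ requires $\Phi>n^*/(40k)$. By Markov's inequality, that has probability at most $40k\eta$. ∎

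**Completing the proof.** With probability at least $1-2\ell\eta$, fewer than half of the rounds in $[n^*]$ are spoiled. If $\mathcal U$ also occurs, Lemma B.2 gives $|O|>n^*/2$. Hence

$$P(\mathcal U\text{ occurs or round }n^*+1\text{ is spoiled})\le(1+2\ell+40\kappa)\eta+\epsilon/4\le\epsilon.\tag{6}$$

Outside this event, the output earns the same return as $\pi^\circ$. Returns lie in $[0,1]$, so the output is $\epsilon$-optimal. ∎

**Markov output.** Suppose that at each state the greedy actions share their reward and transition law. Choose the coupling so that they also produce the same successor. Outside the event in (6), fact (3) shows that $\hat Q^{([n^*])}$ is accurate along the whole ideal trajectory. The deterministic Markov policy that maximizes its $k$th component then visits the same states and earns the same return. It is therefore $\epsilon$-optimal too.

### B.3 Proof of Theorem 3.6

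We bound the cost of the routine in Appendix A.1. Fix a switching policy, and put

$$q_t=P(\tau\le t),\qquad \varrho^2=\frac{8D\ln(eN)}{N},\qquad e_{j,t}^2=E\Big[\mathbf 1\{\tau\le t\}\frac1A\sum_a(\hat Q^j_t-Q^j_t)^2(s_t,a)\Big].$$

If $q_t\le\varrho^2$, then $e_{j,t}\le\varrho$ for all $j$. Otherwise, a Chernoff bound shows that with probability at least $1-\delta_0$, the number $M$ of available episodes satisfies $M\ge Nq_t/2\ge2$. In that case $q_t\ln M/M\le2\ln N/N$.

Given which episodes are available, they are i.i.d. from the law conditioned on $\tau\le t$. Assumption 3.5 applies to this law. Its uniformity in $\hat V$ permits the data-dependent targets. Multiply its bounds on norms by $\sqrt{q_t}$, and use

$$\mathbf 1\{\tau\le t\}\big(\max_af(a)-\max_af'(a)\big)^2\le\mathbf 1\{\tau\le t+1\}\sum_a\big(f(a)-f'(a)\big)^2.$$

A union bound shows that, except with probability $(k+1)T\delta_0\le\delta/(8T)$,

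$$e_{1,t}\le\varrho,\qquad e_{j,T}\le\varrho,\qquad e_{j,t}\le\alpha\sqrt A\,e_{j-1,t+1}+\varrho\quad(j\ge2,\ t<T).$$

Because $\alpha\sqrt A\ge\sqrt2$, summing the geometric series gives $e_{j,t}\le4\varrho(\alpha\sqrt A)^{j-1}$. By Markov's inequality and (1), the probability of an inaccuracy at some $t\ge\tau$ is at most

$$\sum_{t,j}Ae_{j,t}^2/\theta_j^2=O\big(T\alpha^{2k-2}A^{\bar H_k}\varrho^2\big).$$

Thus the routine has cost $K=O(T\alpha^{2k-2}A^{\bar H_k}D)$ at level $\delta/(8T)\le\delta/(2n^*)$. Proposition 3.4 gives the episode bound, since $\ln(eK)=\widetilde O(k)$. Each of the fewer than $2n^*$ fits makes at most $kT$ oracle calls. ∎

### B.4 Proof of Theorem 3.7

We bound the cost of the routine in Appendix A.2 at a level $\delta'$. We use the following consequence of Haussler (1992, Theorem 3).

> Suppose a class of $[0,1]$-valued functions has $L_1(P)$ covering numbers at most $(B'/\varepsilon)^d$ for all $P$ and $\varepsilon\in(0,1]$, where $B'\ge2$. With probability at least $1-\delta$, every member that vanishes on $n$ i.i.d. points has mean $O((d\ln(B'n)+\ln(2/\delta))/n)$.

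Let $\gamma=\theta_1/(128k)$. For a large universal constant $C$, put

$$\Lambda=Ck\big(d\ln(BTAN/\gamma)+\ln(2k/\delta')\big).$$

If $|\mathcal F|\le2^d$, put $\Lambda=Ck(d+\ln(2k/\delta'))$ instead.

**Step 1: the candidates approximate the true functions.** In the general case, members of $\mathcal F_0$ are more than $\gamma/\sqrt{NTA}$ apart in empirical $L_2$. Hence $|\mathcal F_0|\le(2B\sqrt{NTA}/\gamma)^d$. By maximality, each $Q^l$ has a candidate $\bar Q^l$ within $\gamma$ on the first sample.

Let $\mathcal B$ be the event that a new episode has $|\bar Q^l_t-Q^l_t|(s_t,a)>2\gamma$ for some $l,t,a$. For fixed $l$ and $f\in\mathcal F$, consider the function of an episode

$$\phi_f=\min\Big\{1,\ \big(\gamma^{-1}\max_{t,a}|f_t-Q^l_t|(s_t,a)-1\big)_+\Big\}.$$

We have $|\phi_f-\phi_{f'}|\le\gamma^{-1}\sum_{t,a}|f_t-f'_t|(s_t,a)$, so the quoted result applies with $B'=BTA/\gamma$. For $f=\bar Q^l$, the function vanishes on the first sample and equals one whenever the error exceeds $2\gamma$. A union bound over $l$ gives

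$$P(\mathcal B)\le\Lambda/N'$$

with probability at least $1-\delta'/2$. Condition on such a first sample. If $|\mathcal F|\le2^d$, simply take $\bar Q^l=Q^l$, so that $\mathcal B$ is empty.

**Step 2: the best plan measures $Q^j$.** Fix $j$ and a probe $p$. Put

$$P_p=E\chi_p,\qquad \zeta=\frac{9A^j\Lambda}{\theta N'},\qquad \varepsilon_p=\frac{\theta P_p}{16}+\zeta.$$

The event $\sigma=t$ is determined before $a_t$ is drawn, and all actions from $\sigma$ on are uniform. Thus $w\le A^j$ is the likelihood ratio of the policy that follows the plan when the probe fires and then acts randomly. By the definition of $Q^j$, every plan satisfies

$$EY_{p,\rho}\le E[\chi_pQ^j_\sigma(s_\sigma,a_p)].$$

Now take the plan $(\bar Q^1,\dots,\bar Q^{j-1})$. Consider a state with $l\le j-1$ planned actions remaining. If $\bar Q^l$ is within $2\gamma$ of $Q^l$ there, the prescribed action is within $4\gamma$ of maximizing $Q^l$. At the first state where this approximation fails, the entire remaining loss is at most one. The probability that the probe fires and the plan reaches such a state is at most $A^jP(\mathcal B)$. Telescoping up to that state shows that this plan attains the upper bound to within

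$$4(j-1)\gamma P_p+A^jP(\mathcal B).$$

Replacing $Q^j$ by $\bar Q^j$ costs at most a further $2\gamma P_p+P(\mathcal B)$. Since $4k\gamma\le\theta/16$,

$$\big|\max_\rho EY_{p,\rho}-EU_{p,\bar Q^j}\big|\le\varepsilon_p.\tag{7}$$

**Step 3: concentration.** Each variable $X\in\{\chi_p,Y_{p,\rho},U_{p,f}\}$ lies in $[0,A^j]$ and has mean at most $P_p$. Its variance is therefore at most $A^jP_p$. Over all $j$, there are at most $3k|\mathcal F_0|^{k+2}$ such variables. By Bernstein's inequality, with probability at least $1-\delta'/2$ all of them satisfy

$$|\hat EX-EX|\le\sqrt{2A^jP_p\Lambda/N'}+A^j\Lambda/N'\le\varepsilon_p.\tag{8}$$

The last step uses $\sqrt{2xy}\le\theta x/16+8y/\theta$.

**Step 4: the winner is accurate.** By (7) and (8), the expression in braces in (2) differs from

$$|EU_{p,\bar Q^j}-EU_{p,f}|-\theta P_p/4$$

by at most $4\varepsilon_p=\theta P_p/4+4\zeta$. It follows that $\mathrm{score}(\hat Q^j)\le\mathrm{score}(\bar Q^j)\le4\zeta$.

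Let $p$ be either $(\hat Q^j,\bar Q^j)$ or $(\bar Q^j,\hat Q^j)$. Whenever $p$ fires, the two functions differ by more than $\theta$ with a fixed sign. Hence $|EU_{p,\bar Q^j}-EU_{p,\hat Q^j}|\ge\theta P_p$, and

$$\mathrm{score}(\hat Q^j)\ge\theta P_p/2-4\zeta.$$

Therefore $P_p\le16\zeta/\theta$.

Suppose neither probe fires and $\mathcal B$ does not occur. Then $|\hat Q^j_t-Q^j_t|(s_t,a)\le\theta+2\gamma\le\theta_j$ for all $t\ge\tau$ and all $a$. Summing over $j$ and using (1), the probability of any inaccuracy is $O(A^{\bar H_k}\Lambda/N)$.

The routine thus has cost $K=\widetilde O(kA^{\bar H_k}d)$, with no dependence on $T$ when $|\mathcal F|\le2^d$. Apply Proposition 3.4 with $\delta'=\delta/(2n^*)$. Here $\ln(eK)=\widetilde O(k)$, and $n^*$ is bounded independently of $T$.

Finally, a per-step class $\mathcal H$ gives the shared class $\mathcal H^T$. Covering $\mathcal H$ under each conditional law given $t$ shows that $\mathcal H^T$ is VC-type of dimension $Td$. ∎

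### B.5 Proof of Theorem 4.1

Let $b$ and $n$ be positive integers with $br\le T/2$; they are chosen in Step 5. Put $L=h-k\ge1$ and $M=\lfloor r/(50\epsilon)\rfloor$. Our hypotheses give

$$A^{-L}\le\Delta^2,\qquad (L+4)\Delta\le1/8,\qquad M\ge10r.$$

Define base values $v_i=1/4+i\Delta/k$ for $i\in[r]$, and $v_{r+1}=v_r+\Delta$. All of them lie in $[1/4,5/16]$. Define a nondecreasing bonus by

$$g(l)=0\quad(l<k),\qquad g(k+j)=(j+5)\Delta\quad(0\le j<L),\qquad g(h)=1/4.$$

**The MDPs.** An episode draws one of $b$ corridors uniformly. In corridor $c$, actions have no effect before time $(c-1)r+1$. Door $i\in[r]$ occurs at time $t=(c-1)r+i$ and displays a fresh uniform pair $(y,x)\in[n]\times[M]$. We call $e=(t,y)$ its *group* and $x$ its *label*. There are $S=brn$ groups.

Action $0$ passes the door. Passing door $r$ wins with probability $v_{r+1}$. Any other action enters the door and begins a word of $h$ actions,

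$$w\in\mathcal W=(\mathcal A\setminus\{0\})\times\mathcal A^{h-1}.$$

The state records the group, the label and the letters played so far.

Each group has a secret $(x_e,z_e)\in[M]\times\mathcal W$. A door is *marked* if its label is $x_e$. Completing the word $w$ at door $i$ wins with probability

$$v_i+\mathbf 1\{x=x_e\}\,g(\mathrm{lcp}(w,z_e)),$$

where lcp is the length of the longest common prefix.

A win leads to a state that pays one and then moves to an absorbing state with zero reward. A loss leads directly to the absorbing state. Everything finishes by time $T/2+h\le T$. Waiting, door and word states carry their timestep; at any other timestep they pay zero and absorb.

**Step 1: solvability and gap.** At door $i$, we claim that

$$v_i+\Delta\le Q^k_t(s,0)\le v_i+4\Delta.\tag{9}$$

For the lower bound, pass $k$ doors, or all remaining doors if there are fewer.

For the upper bound, consider any $k$ chosen actions starting with $0$, followed by random actions. The expected number of doors passed is at most $k+1$. So the expected base value is at most $v_i+(k+1)\Delta/k+\Delta\le v_i+3\Delta$.

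At a later marked door, at most the first $k-1$ letters are chosen. The expected bonus there is at most

$$\sum_{j\ge0}(j+5)\Delta\,2^{-j-1}+A^{-L-1}/4\le7\Delta.$$

The expected number of later marked doors is at most $r/M\le1/10$. This proves (9).

We now check each kind of state.

- At an unmarked door, entering is worth $v_i$. Passing leads by at least $\Delta$, with equality at door $r$.
- At a marked door, the first letter of $z_e$ has $Q^k$-value at least $v_i+5\Delta$. Other entering actions have value $v_i$. By (9), the correct letter leads by at least $\Delta$.
- After $l\in[h-1]$ correct letters at a marked door, the next correct letter leads by at least $g(\min\{l+k,h\})-g(l)\ge\Delta$.
- At every other state, all actions have equal value under every continuation.

Thus the $k$-gap is $\Delta$. A greedy policy passes unmarked doors and plays $z_e$ at the first marked one. This is optimal, because the optimal value of passing door $i$ is greater than $v_i$ and at most $v_{r+1}+r/(4M)<v_i+1/4$.

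**Step 2: the classes.** Every door is marked with probability $1/M$. Changing $z_e$ only relabels the tree of words. By backward induction, the value of waiting or passing therefore does not depend on the secrets.

So $Q^j_t$ depends only on the secrets of the at most $nh$ groups $(t',y)$ with $t-h<t'\le t$. Each secret has at most $2^\iota$ values. The whole family thus has a per-step class of size at most $kT2^{nh\iota}$ and a shared class of size at most $k2^{S\iota}$.

**Step 3: a good policy must know many secrets.** For an output policy $\hat\pi$, let $\nu_e(x,w)$ be $bnM$ times the probability that it enters a door with group $e$ and label $x$ and plays $w$. Nothing observed before the final win or loss depends on the secrets. Hence $\nu_e$ is determined by $\hat\pi$ alone, and $\sum_w\nu_e(x,w)\le1$.

Put $\bar\nu=S^{-1}\sum_e\nu_e(x_e,z_e)$. An incomplete match earns a bonus of at most $1/8$, so

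$$J(\hat\pi)\le v_{r+1}+\frac{r}{8M}(1+\bar\nu).$$

On the other hand, since $r/M\le1/10$,

$$J^*\ge v_{r+1}+\tfrac3{16}\big(1-(1-1/M)^r\big)\ge v_{r+1}+\frac{r}{6M}.$$

If $\bar\nu\le1/6$, the suboptimality is at least $r/(48M)>\epsilon$.

**Step 4: each secret is expensive.** Draw the secrets independently and uniformly. Let $N_0=10^{-6}MA^k/\Delta^2$, and suppose the learner uses at most $SN_0/40$ episodes. Each episode enters at most one door. So at most $S/40$ groups are entered more than $N_0$ times.

Fix a group $e$ and the other groups' secrets. Halt the learner as soon as it enters group $e$ more than $N_0$ times. Let $\nu'_e=0$ if it is halted, and $\nu'_e=\nu_e$ otherwise. Let $P_{x,z}$ be the law of this experiment with secret $(x,z)$, and let $P_0$ be its law when group $e$ has no bonus.

For a fixed word $w$ and uniform $z$, we have $P(\mathrm{lcp}(w,z)\ge l)\le2A^{-l}$. Therefore

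$$E_z\,g(\mathrm{lcp}(w,z))^2\le2A^{-k}\Delta^2\Big(\sum_{j\ge0}(j+5)^22^{-j}+\frac1{16}\Big)\le153A^{-k}\Delta^2.$$

For $p,q\in[1/4,3/4]$, the KL divergence between the corresponding Bernoulli laws is at most $\frac{16}3(p-q)^2$. Only outcomes with group $e$ and label $x$ distinguish $P_0$ from $P_{x,z}$. Apply the chain rule under $P_0$ and average over $(x,z)$ to get

$$E_{x,z}\,\mathrm{KL}(P_0\,\|\,P_{x,z})\le\frac{816N_0\Delta^2}{MA^k}=816\cdot10^{-6}.$$

Under $P_0$, the average of $\nu'_e(x,z)$ over $(x,z)$ is at most $1/|\mathcal W|\le\Delta^2$. Pinsker's and Jensen's inequalities now give $E\nu'_e(x_e,z_e)\le\Delta^2+0.021$. Averaging over groups and restoring those entered more than $N_0$ times,

$$E\bar\nu\le\Delta^2+0.021+1/40<1/20.$$

Thus $P(\bar\nu>1/6)<1/2$. By Step 3, the learner succeeds with probability less than $1/2$ on some member of the family. A successful learner therefore needs

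$$SN_0/40=\Omega\big(S\,r\,A^{\bar H_k}/\epsilon\big)\tag{10}$$

episodes.

**Step 5: parameters.** For the per-step class, take $b=\lfloor T/(2r)\rfloor$ and $n=\lfloor d/(2h\iota)\rfloor$. Then $S\ge Td/(16h\iota)$. For the shared class, take $b=1$ and $n=\lfloor d/(2r\iota)\rfloor$. Then $S\ge d/(4\iota)$.

In each case, Step 2 and the hypothesis on $d$ bound the size of the class by $2^d$; the second case uses $\log_2k\le\iota\le d/2$. Substituting into (10) proves the theorem. ∎
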